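# Adaptive Spectral Ranking of Sequence Alignments without a Rank-One Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for pairwise sequence alignment score each read by an entry of the leading singular vector of a min-hash collision matrix. Kamath, Baharav and Shomorony used multi-armed bandits to find the $k$ best reads from few comparisons. They assume that the matrix has independent entries and a rank-one expectation, and their budget contains a term of order $\Delta^{-4}$, where $\Delta$ separates the $k$th score from the next. The scores, however, are defined for every matrix. We ask how many entries must be read to find the $k$ best when no model is assumed.

For a bounded matrix with normalised top singular value $\sigma$, spectral gap $g$ and score gaps $\Delta_i$, we show that $\sum_i\Delta_i^{-2}+g^{-2}\min(\Delta,\sigma)^{-2}$ entries suffice, up to logarithmic factors. The algorithm needs none of these parameters as input. We prove a matching worst-case lower bound when $\Delta=O(\sigma)$. For every collision matrix with collision rate at most $1/3$, the budget reduces to the classical bandit complexity $\sum_i\Delta_i^{-2}$. The main ingredient is a sparse matched filter whose cost is quadratic in the inverse accuracy. Any method that reads a single dense submatrix has quartic cost.

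## 1 Introduction

Long-read assemblers cannot afford to align every pair of reads, so they first rank candidate pairs by a cheap score, often based on min-hashes [1]. Fix a reference read $S_0$, reads $S_1,\dots,S_n$ and hash functions $h_1,\dots,h_m$. Let $h_j(S)$ be the least value of $h_j$ on the set $\Gamma(S)$ of $k$-mers of $S$. The comparisons with the reference form the matrix
$$X_{i,j}=\mathbb 1\{h_j(S_i)\ne h_j(S_0)\}.$$
Its row averages estimate Jaccard distances, which are distorted by $k$-mers that occur throughout the dataset. Spectral Jaccard Similarity [2] corrects for this by ranking the reads according to the leading left singular vector $\mathbf u$ of $X$. A small entry indicates a large overlap.

Computing $\mathbf u$ directly takes all $nm$ comparisons, although only the best few reads are wanted. Kamath, Baharav and Shomorony [3] proposed to estimate the singular vector from a few columns, discard the worse half of the rows, and repeat. They model the entries of $X$ as independent with a rank-one expectation. In that model they find the top $k$ with probability $1-\delta$ from
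$$T=O\Big(H_2\log n\,\log\frac{nk\log n}{\delta}+\Delta^{-4}\log^2\frac n\delta\Big)\tag{1}$$
comparisons, provided $T\le n^2$. Here $H_2$ is a standard bandit complexity. The second term pays for a square block with about $\Delta^{-2}$ rows and columns.

The vector $\mathbf u$ is defined whether or not this model holds, and collision matrices need not follow it. Two reads that overlap each other tend to collide with $S_0$ on the same hashes. In fact, min-hashing of general sets imposes no structure at all. Given a binary matrix $X$, take $\Gamma(S_0)=\{1,\dots,m\}$ and $\Gamma(S_i)=\{j:X_{i,j}=0\}$. A random hash then produces a uniformly random column of $X$.

Outside the model, discarding rows changes the answer. Consider
$$X=\begin{pmatrix}1&1&0&0\\0&0&1&0\\0&0&1&1\\0&0&1&1\end{pmatrix}.$$
The leading right singular vector is supported on the last two columns, so $0=u_1<u_2<u_3=u_4$ and read 1 is the best. Once reads 3 and 4 are discarded, that vector moves to the first two columns and read 2 wins, even with exact computation. Row averages, which preserve the order in the model of [3], also select read 2.

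This leads to our question. *How many entries of an arbitrary matrix must be read to find the $k$ extreme entries of its leading singular vector?* Every score now depends on every row, so it is not clear that the bandit saving survives.

**Main contributions:** We show that it does, and that the quartic term is unnecessary.

- Let $\sigma$ be the normalised top singular value and $g$ the spectral gap. For $\epsilon\le\sigma$, we build a sparse filter from $\tilde O((g\epsilon)^{-2})$ entries. It estimates any score to accuracy $\epsilon$ from $O(\epsilon^{-2})$ entries of the corresponding row (Theorem 1). These costs do not depend on $n$ or $m$. No incoherence is assumed, and the gap is certified from the data.
- This gives algorithms for top-$k$ identification and thresholding (Theorems 2 and 3). On every collision matrix with collision rate at most $1/3$, their budgets are those of ordinary bandit problems, up to logarithms.
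- For prescribed scores and gap, subject to mild size conditions, both $\sum_i\Delta_i^{-2}$ and $(g\Delta)^{-2}$ are lower bounds for all adaptive algorithms (Theorem 4). A method that reads one dense submatrix needs $\Omega(\epsilon^{-4})$ entries even when $g$ is constant (Proposition 1).

**Related work:** Besides [3], the closest work is the local algorithm of Menand and Waingarten [4] for the top eigenvector of a bounded symmetric matrix. It builds on eigenvalue estimation from random principal submatrices [5, 6]. It preprocesses a square submatrix of side at least of order $\epsilon^{-2}$, and then answers coordinate queries. Bhattacharjee, Musco and Rutkowski [7] give local approximations of all outlying eigenvectors. These guarantees need no gap, and so are not implied by ours. When there is a gap, our cost is quadratic in $1/\epsilon$, which Proposition 1 shows no single-submatrix method can match. The Adaptive Power Method of Shin, Zhao and Shomorony [8] also samples entries inside a power iteration, but it estimates the whole vector at a cost proportional to $n$.

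Random sparsification of power iterates goes back to quantum Monte Carlo [9] and fast randomised iteration [10]. The dimension-independent analyses in [11, 12] use access to whole columns, and particle methods are known for nonnegative kernels [13]. We borrow this general scheme. The new step is a sparsifier that uses only single entries of a dense signed matrix. It allocates samples in the manner of multilevel Monte Carlo [14]. Our gap certificate uses randomised trace estimation [15]. The elimination rules [16, 17, 18] and the change-of-measure argument [19] are standard.

**Outline of manuscript:** Section 2 defines the problem. Section 3 constructs the estimator, and Section 4 turns it into adaptive algorithms. Section 5 gives lower bounds. The remaining proofs are in the appendices.

## 2 Spectral Scores of General Matrices

Let $X\in[-1,1]^{n\times m}$ be fixed. A query reveals one entry, and the budget is the number of queries. All randomness in our upper bounds comes from the algorithm.

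Inner products and norms are normalised throughout. On $\mathbb R^d$,
$$\langle\mathbf x,\mathbf y\rangle=\frac1d\sum_ix_iy_i,\qquad\|\mathbf x\|^2=\langle\mathbf x,\mathbf x\rangle,\qquad\|\mathbf x\|_1=\frac1d\sum_i|x_i|.$$
The operator $K=X/m$ has adjoint $K^*=X^T/n$. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ are those of $X$ divided by $\sqrt{nm}$, so $\sum_a\sigma_a^2\le1$. Write $\sigma=\sigma_1$ and $g=\sigma_1-\sigma_2$. We assume $g>0$, so that the leading unit right singular vector $\mathbf v$ is unique up to sign. The *scores* are
$$\mathbf u=K\mathbf v,\qquad u_i=\langle X_{i,\cdot},\mathbf v\rangle\in[-1,1].$$
Thus $\mathbf u$ is the leading left singular vector, scaled to have norm $\sigma$. Since $\mathbf v=K^*\mathbf u/\sigma^2$, we also have $|v_j|\le1/\sigma$.

The notation $\tilde O$ hides powers of logarithms of the spectral parameters and the accuracy. It hides no dependence on $n$, $m$ or the failure probability $\delta\le1/2$.

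**Collision matrices:** Suppose that $X$ is binary and a fraction $p<1/2$ of its entries are zeros, that is, collisions. Then $\sigma\ge\langle\mathbf 1,K\mathbf 1\rangle=1-p$ and $\sum_a\sigma_a^2=1-p$. Hence $\sigma_2^2\le p(1-p)\le1/4$, and
$$\sigma\ge1-p,\qquad g\ge\tfrac12-p.\tag{2}$$
In the alignment problem, a low collision rate therefore guarantees a constant gap. Signed matrices, such as the centred crowdsourcing responses in [3], can have small $\sigma$ and $g$, so we track both.

**Sign identifiability:** Some convention must distinguish $\mathbf v$ from $-\mathbf v$. We assume access to a vector $\mathbf w$ with $\|\mathbf w\|\le1$ and $|\langle\mathbf w,\mathbf v\rangle|\ge\sigma/2$, and choose the sign that makes this inner product positive. We then say that $\mathbf w$ *orients* $X$. For signed matrices, $\mathbf w$ can be a calibration row. For nonnegative matrices, $\mathbf w=\mathbf 1$ always works, because we can take $\mathbf v\ge0$ and then $1=\langle\mathbf v,\mathbf v\rangle\le\langle\mathbf 1,\mathbf v\rangle/\sigma$.

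## 3 Sparse Spectral Estimators

As in [3], we estimate $u_i$ by applying a filter $\hat{\mathbf v}$ to row $i$. The filter need not be close to $\mathbf v$ in norm. It is enough that $\|\hat{\mathbf v}\|_1=O(1)$ and that its inner product with any one fixed row is likely to be accurate. Such a vector can be very sparse. We construct it by a power iteration in which every product is replaced by an unbiased sparse vector.

A *probe* of $K\mathbf x$ at index $i$ draws $j$ with probability proportional to $|x_j|$ and returns $\operatorname{sgn}(x_j)X_{i,j}$. It costs one query, lies in $[-1,1]$, and has mean $(K\mathbf x)_i/\|\mathbf x\|_1$. Probes of $K^*\mathbf x$ are defined in the same way.

Two requirements conflict when we choose how often to probe each sampled index. With one probe per index, signs do not cancel, and the $\ell_1$ norm can grow by $1/\sigma$ per step relative to the signal. With $\sigma^{-2}$ probes per index, too few indices are visited to account for rare large coordinates. We therefore sort indices by magnitude and spend fewer probes on the larger ones.

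Fix $\tau=2^{-L}\le1/8$ and $R=\lceil32\ln(2/\tau)\rceil$. For $0\le\ell<L$, *test $\ell$* at an index averages $R4^\ell$ fresh probes. It *fires* if the average exceeds $2^{-\ell-1}$ in absolute value. The random *level* $J$ of the index is the first test that fires, or $L$ if none does.

**Algorithm 1: Sparse product**

1. **Input:** $A\in\{K,K^*\}$ with $d$ rows, a vector $\mathbf x$, and parameters $\tau$ and $Q\ge\tau^{-2}$.
2. Set $\mathbf y=\mathbf 0$. If $\mathbf x=\mathbf 0$, return $\mathbf y$.
3. For each $\ell=0,\dots,L$, repeat independently $N_\ell=\lceil4^{-\ell}Q\rceil$ times:
   - Draw $i$ uniformly from $\{1,\dots,d\}$.
   - Run tests $0,\dots,\min(\ell,L-1)$ for $A\mathbf x$ at $i$ to decide whether $J=\ell$.
   - If so, let $\hat b$ be the mean of $4^\ell$ fresh probes, and add $d\|\mathbf x\|_1\hat b/N_\ell$ to $y_i$.
4. **Return** $\mathbf y$.

For now, suppose that we know positive numbers $s$ and $\gamma$ with
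$$s\le\sigma,\qquad\gamma\le\min(g/\sigma,\,1/6).\tag{3}$$
Let $\tau$ be the power of two in $(s/16,s/8]$, and let $N=\lceil10^4s^{-2}\rceil$. A *run* of length $t$ and precision $\eta$ starts from
$$\mathbf x_0=\frac m{\sqrt N}\sum_{l=1}^N\zeta_l\,\mathbf e_{j_l},$$
where the $j_l$ are uniform columns and the $\zeta_l$ are standard Gaussians, all independent. For $r=1,\dots,t$, it obtains $\mathbf x_r$ by applying Algorithm 1 to $A_r$ and $\mathbf x_{r-1}$, with
$$Q=\lceil t/(s\eta)^2\rceil.$$
Here $A_r=K$ for odd $r$ and $A_r=K^*$ for even $r$. A run has an unknown random scale, which we determine by comparing three runs.

**Algorithm 2: Spectral estimation with a sparse filter**

1. **Input:** $s$, $\gamma$ and $\epsilon\in(0,1]$.
2. Set $\eta=c\min(\epsilon,s)$. Let $t$ be the least even integer with $t\ge2+\gamma^{-1}\ln(N/\eta)$.
3. Perform three independent runs $\mathbf x^1,\mathbf x^2,\mathbf x^3$.
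4. For each pair $a<b$, estimate $\langle\mathbf x^b_{t-1},K\mathbf x^a_t\rangle$ as follows. Put $\mathbf x=\mathbf x_t^a$ and $\mathbf y=\mathbf x_{t-1}^b$. Draw $Q$ pairs $(i,j)$ with probability proportional to $|y_ix_j|$, and let $G_{ab}$ be the mean of $\|\mathbf x\|_1\|\mathbf y\|_1\operatorname{sgn}(y_ix_j)X_{i,j}$.
5. Set $\hat{\mathbf v}=\pm|G_{23}/(G_{12}G_{13})|^{1/2}\,\mathbf x_t^1$, with the sign chosen so that $\langle\mathbf w,\hat{\mathbf v}\rangle\ge0$.
6. For each requested row $i$, **return** $\hat u_i$, equal to $\|\hat{\mathbf v}\|_1$ times the mean of $\lceil C\epsilon^{-2}\rceil$ probes of $K\hat{\mathbf v}$ at $i$.

The constants $c$ and $C$ are absolute. If a vector in step 4 or one of the $G_{ab}$ vanishes, the algorithm returns zeros.

**Theorem 1.** *Assume (3). Algorithm 2 builds $\hat{\mathbf v}$ from $\tilde O\big((s\gamma)^{-2}\min(\epsilon,s)^{-2}\big)$ queries, and uses $O(\epsilon^{-2})$ further queries per requested row. For every $i$,*
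$$\mathbb P(|\hat u_i-u_i|>\epsilon)\le1/4.$$

The median of $O(\log(1/\delta))$ independent copies reduces the failure probability to $\delta$. The proof rests on two lemmas. The first, proved in Appendix A, says that Algorithm 1 meets both of the requirements above.

**Lemma 1.** *Algorithm 1 makes $O(Q\log^2(1/\tau))$ queries. Its output has $O(Q)$ nonzero entries and satisfies*

*(a) $\mathbb E\mathbf y=A\mathbf x$;*

*(b) $\mathbb E\langle\mathbf f,\mathbf y-A\mathbf x\rangle^2\le9\|\mathbf x\|_1^2\|\mathbf f\|^2/Q$ for every $\mathbf f$;*

*(c) $\mathbb E\|\mathbf y\|_1^2\le50\|A\mathbf x\|^2+27\tau^2\|\mathbf x\|_1^2$.*

The second, proved in Appendix B, describes the end of a run. Let $\boldsymbol\phi_r=\mathbf v$ for even $r$ and $\boldsymbol\phi_r=\mathbf u/\sigma$ for odd $r$. Decompose the rescaled iterate as
$$\mathbf z_r:=\sigma^{-r}\mathbf x_r=\theta_r\boldsymbol\phi_r+\mathbf z_r^\perp,\qquad\mathbf z_r^\perp\perp\boldsymbol\phi_r.$$

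**Lemma 2.** *There is an absolute $c_0>0$ such that the following holds. Assume (3), $\eta\le c_0s$ and $t\ge2+\gamma^{-1}\ln(N/\eta)$. Then, with absolute implied constants,*

*(a) $\mathbb E\|\mathbf z_r\|_1^2=O(1)$ and $\mathbb E\langle\mathbf f,\mathbf z_r^\perp\rangle^2=O(\eta^2)\|\mathbf f\|^2$, for $r\in\{t-1,t\}$ and every fixed $\mathbf f$;*

*(b) $\mathbb E(\theta_t-\theta_{t-1})^2=O(\eta^2)$ and $\mathbb P(|\theta_t|\ge0.002)\ge0.99$.*

*Proof of Theorem 1.* A run costs $O(tQ\log^2(1/\tau))$ queries, which gives the stated budget.

Consider a pair of runs in step 4, and mark the second with a prime. Given the runs, $\sigma^{-2t}G$ has mean
$$\theta_t\theta'_{t-1}+\sigma^{-1}\langle\mathbf z'^{\perp}_{t-1},K\mathbf z_t^\perp\rangle.$$
Apply Lemma 2(a) to the primed run, and then to the other run along each right singular vector. By independence, the last term has second moment
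$$O(\eta^2)\,\sigma^{-2}\,\mathbb E\|K\mathbf z_t^\perp\|^2=O(\eta^4)\,\sigma^{-2}\sum_a\sigma_a^2=O(\eta^2).$$
The conditional variance of $\sigma^{-2t}G$ is at most $\|\mathbf z_t\|_1^2\|\mathbf z'_{t-1}\|_1^2/(\sigma^2Q)$, whose expectation is also $O(\eta^2)$.

Fix $i$. By Lemma 2 and a bounded number of applications of Markov's inequality, the following hold together with probability at least $0.85$:

- each of the three runs has $|\theta_t|\ge0.002$;
- $G_{ab}=\sigma^{2t}\theta_t^a\theta_t^b(1+O(\eta))$ for all three pairs;
- the first run has $\|\mathbf z_t\|_1=O(1)$, $\langle X_{i,\cdot},\mathbf z_t^\perp\rangle=O(\eta)$ and $\langle\mathbf w,\mathbf z_t^\perp\rangle=O(\eta)$.

The implied constants do not depend on $c$. Since $\langle\mathbf w,\mathbf v\rangle\ge\sigma/2$ and $\eta\le c\sigma$, for small $c$ the sign in step 5 is that of $\theta_t^1$. In terms of the first run,
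$$\hat{\mathbf v}=(1+O(\eta))\,(\mathbf v+\mathbf z_t^\perp/\theta_t).$$
Hence $\|\hat{\mathbf v}\|_1=O(1)$ and $|(K\hat{\mathbf v})_i-u_i|=O(\eta)\le\epsilon/2$. For large $C$, Chebyshev's inequality shows that step 6 adds an error above $\epsilon/2$ with probability at most $0.1$. ∎

It remains to find $s$ and $\gamma$. The gap can be certified by comparing two spectral moments, which a run estimates even when no gap is known. The details are in Appendix C.

**Lemma 3.** *There is a procedure, given only $\delta$, that with probability at least $1-\delta$ stops after $\tilde O((g\sigma)^{-2})\log(1/\delta)$ queries and returns $s,\gamma$ satisfying (3), with $s\ge\sigma/3$ and $s\gamma=\Omega(g/\log(2/\sigma))$.*

## 4 From confidence intervals to adaptive algorithms

Theorem 1 separates a shared cost, for building the filter, from a cost per row. We eliminate rows to save the second cost. The filter is always built from the whole matrix, eliminated rows included, so elimination does not change the target.

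### 4.1 Identifying the top-$k$ scores

Let $u_{(1)}\ge\dots\ge u_{(n)}$ be the sorted scores, let $1\le k<n$, and suppose $\Delta=u_{(k)}-u_{(k+1)}>0$. Define
$$\Delta_i=\begin{cases}u_i-u_{(k+1)}&\text{if $i$ is in the top $k$},\\u_{(k)}-u_i&\text{otherwise},\end{cases}\qquad H=\sum_{i=1}^n\Delta_i^{-2}.$$
Finding the $k$ smallest scores, as in sequence alignment, is the same problem with $n-k$ in place of $k$.

**Algorithm 3: Model-free spectral top-$k$**

1. **Input:** $k$ and $\delta$.
2. Obtain $s,\gamma$ from Lemma 3, with failure probability $\delta/2$.
3. Set $\mathcal I=\{1,\dots,n\}$ and $\mathcal A=\emptyset$.
4. For $r=1,2,\dots$, with $\epsilon_r=2^{-r}$:
   - Let $k'=k-|\mathcal A|$. If $k'=0$, **return** $\mathcal A$. If $k'=|\mathcal I|$, **return** $\mathcal A\cup\mathcal I$.
   - Using medians of fresh copies of Algorithm 2, estimate each $u_i$ with $i\in\mathcal I$ to accuracy $\epsilon_r$, with failure probability $\delta/(4nr^2)$. All rows share the same filters.
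   - Let $\hat u_{[l]}$ be the $l$th largest of these estimates. Move $i$ from $\mathcal I$ to $\mathcal A$ if $\hat u_i>\hat u_{[k'+1]}+2\epsilon_r$. Remove $i$ from $\mathcal I$ if $\hat u_i<\hat u_{[k']}-2\epsilon_r$.

**Theorem 2.** *For every oriented $X\in[-1,1]^{n\times m}$ with $g,\Delta>0$, with probability at least $1-\delta$, Algorithm 3 returns the top $k$ rows using*
$$T\le\left[O(H)+\tilde O\!\left(\frac1{g^2\min(\Delta,\sigma)^2}\right)\right]\log\frac{n\log(8/\Delta)}\delta\tag{4}$$
*queries.*

The proof is in Appendix D. Combining (4) with (2) answers our question for sequence alignment.

**Corollary 1.** *For any reads and any hash functions with collision rate at most $1/3$ and $\Delta>0$, the $k$ reads of largest Spectral Jaccard Similarity can be found with probability $1-\delta$ from*
$$\big[O(H)+\tilde O(\Delta^{-2})\big]\log\frac{n\log(8/\Delta)}\delta$$
*min-hash comparisons.*

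To compare this with (1), number the rows in sorted order. Then $H_2=\max_{i>k}i\Delta_i^{-2}$ satisfies $H\le H_2(1+\ln n)$. The first term is thus essentially unchanged, while $\Delta^{-4}$ becomes $\Delta^{-2}$. For example, suppose that a bounded number of reads are close to the boundary and the rest are at constant distance from it. A near-linear budget resolves $\Delta\approx n^{-1/4}$ in (1), and $\Delta\approx n^{-1/2}$ in Corollary 1.

### 4.2 Identifying all scores above a threshold

Given $-1\le\alpha<\beta\le1$, we now want every row with score at least $\beta$ and no row with score at most $\alpha$. Put $\Gamma_i=\max(u_i-\alpha,\beta-u_i)$. We use the rounds of Algorithm 3 with a different rule. Accept $i$ if $\hat u_i-\epsilon_r>\alpha$, and otherwise reject it if $\hat u_i+\epsilon_r<\beta$. Stop when $\mathcal I$ is empty.

**Theorem 3.** *For every oriented $X$ with $g>0$, with probability at least $1-\delta$, the accepted set satisfies $\{i:u_i\ge\beta\}\subseteq\mathcal A\subseteq\{i:u_i>\alpha\}$, and the budget obeys (4) with $H=\sum_i\Gamma_i^{-2}$ and $\Delta=\beta-\alpha$.*

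The proof is also in Appendix D. The corresponding bound in [3] contains a term of order $(\beta-\alpha)^{-4}\log^2n$.

## 5 Lower Bounds

Call a matrix in $\{-1,0,1\}^{n\times m}$ *$g$-admissible* if its spectral gap is at least $g$ and $\mathbf 1$ orients it. The following bound applies even to algorithms that are told $g$.

**Theorem 4.** *Let $\mathbf u\in[-0.01,0.01]^n$ have $\Delta>0$, and put $\sigma=\|\mathbf u\|$. Suppose that $n\sigma^2\ge100$, $0<g\le\sigma/4$ and $\delta\le1/20$. For every $\epsilon>0$ and all sufficiently large even $m$, the following holds. Consider an algorithm such that*

- *on each $g$-admissible matrix, it returns an incorrect top-$k$ set with probability at most $\delta$;*
- *on each $g$-admissible matrix whose scores are entrywise within $\epsilon$ of $\mathbf u$, it stops within $T$ queries with probability at least $3/4$.*

*Then*
$$T=\Omega\!\left(\Big(H+\frac1{g^2\Delta^2}\Big)\log\frac1\delta\right).$$

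The proof is in Appendix E. The bound matches (4) up to logarithmic factors whenever $\Delta=O(\sigma)$, and in particular whenever $\sigma$ is constant.

**Remark 1.** The proof of the second term counts only queries *outside* the rows of ranks $k$ and $k+1$. Those queries are needed however far the other rows are from the boundary. The proof also shows that estimating these two scores to accuracy $\Delta/5$ takes $\Omega((g\Delta)^{-2})$ queries. Hence the cost of the filter in Theorem 1 is optimal up to logarithms for accuracies below $\sigma$.

Our last result, proved in Appendix F, shows that a sharper analysis of a single dense block could not give Theorem 1.

**Proposition 1.** *Let $\epsilon$ be sufficiently small, and let $n,m$ be sufficiently large in terms of $\epsilon$. Suppose an algorithm estimates both $u_1$ and $u_2$ within $\epsilon$, with probability $3/4$, on every binary matrix with collision rate at most $1/3$. If it always touches at most $n'$ rows and $m'$ columns, then $n',m'=\Omega(\epsilon^{-2})$. In particular, if it reads a full $n'\times m'$ submatrix, it makes $\Omega(\epsilon^{-4})$ queries.*

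## 6 Discussion

Adaptivity saves comparisons in spectral ranking whether or not the matrix is rank-one in expectation. Up to logarithms, and for $\Delta=O(\sigma)$, the cost is the usual bandit complexity plus one shared term $(g\Delta)^{-2}$ for learning the column weights. For collision matrices with a low collision rate, the shared term is absorbed by the first.

When $\Delta\gg\sigma$, the bound (4) contains a term $(g\sigma)^{-2}$ for which we have not proved a lower bound. The hard matrices in Theorem 4 are ternary rather than binary. Our constants are large and we report no experiments, so the results concern query complexity rather than running time on sequencing data.

# Appendices

## A Proof of Lemma 1

By scaling, assume $\|\mathbf x\|_1=1$. A probe at $i$ then has mean $b_i$, where $\mathbf b=A\mathbf x$. Since $4^L\le Q$, we have $N_\ell\le2\cdot4^{-\ell}Q$. One repetition at level $\ell$ costs $O(R4^\ell)$ queries. This gives $O(QRL)$ queries in total and $O(Q)$ nonzero entries.

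We first show that the level $J$ of an index with mean $b$ satisfies
$$b^2\,\mathbb E4^J\le8,\qquad\mathbb E2^{-J}\le4|b|+3\tau.\tag{5}$$
By Hoeffding's inequality, the average in test $\ell$ differs from $b$ by at least $2^{-\ell-2}$ with probability at most $2e^{-R/32}\le\tau$. Outside this event, the test fires if $|b|\ge2^{-\ell}$, and does not fire if $|b|\le2^{-\ell-2}$.

For the first bound, assume $b\ne0$ and let $\ell_0\ge0$ be the least integer with $2^{-\ell_0}\le|b|$. Then $b^24^{\ell_0}\le4$, and $\mathbb P(J\ge\ell_0+j)\le\tau^j$ by independence of the tests. Therefore
$$\mathbb E4^J\le4^{\ell_0}\sum_{j\ge0}(4\tau)^j\le2\cdot4^{\ell_0}.$$
For the second bound, levels with $2^{-\ell}\le4|b|$ contribute at most $4|b|$, and level $L$ contributes at most $\tau$. Every other level has probability at most $\tau$, so together they contribute at most $2\tau$. This proves (5).

Let $\pi_\ell(i)$ be the probability that index $i$ has level $\ell$. The estimate $\hat b$ is independent of the tests, so $\mathbb Ey_i=\sum_\ell\pi_\ell(i)b_i=b_i$. This is (a).

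Next, $\langle\mathbf f,\mathbf y\rangle$ is a sum of independent terms $N_\ell^{-1}f_i\hat b\,\mathbb 1\{J=\ell\}$. Bounding each variance by a second moment and using (5) gives
$$\operatorname{Var}\langle\mathbf f,\mathbf y\rangle\le\sum_\ell\frac{4^\ell}Q\cdot\frac1d\sum_if_i^2\,\pi_\ell(i)\,(b_i^2+4^{-\ell})\le\frac{9\|\mathbf f\|^2}Q.$$
This is (b).

Finally, $\|\mathbf y\|_1\le W$, where $W$ is the sum of the terms $N_\ell^{-1}|\hat b|\,\mathbb 1\{J=\ell\}$. At level $\ell$ we have $\mathbb E|\hat b|\le|b_i|+2^{-\ell}$, so (5) gives $\mathbb EW\le5\|\mathbf b\|+3\tau$. The calculation for (b) gives $\operatorname{Var}W\le9/Q\le9\tau^2$. Hence $\mathbb EW^2\le50\|\mathbf b\|^2+27\tau^2$. ∎

## B Proof of Lemma 2

We begin with a stability bound that does not use the gap. Put $\rho_a=\sigma_a/\sigma$ and
$$\Psi_r=\sum_a\rho_a^{2r}\quad(r\ge1),\qquad D_r=\sum_{a:\,\rho_a^2\ge2/3}\rho_a^{2r}+N(2/3)^r\quad(r\ge0).$$
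Since $\sum_a\rho_a^2\le s^{-2}$, we have
$$\Psi_r\le D_r,\qquad D_r\le D_0\le2N,\qquad D_{r-1}\le\tfrac32D_r,\qquad D_qD_r\le D_0D_{q+r}.\tag{6}$$
The last inequality is Chebyshev's association inequality, since $D_r$ is the $r$th moment of a positive measure on $[2/3,1]$.

Let $P_{q,r}=\sigma^{q-r}A_r\cdots A_{q+1}$, with $P_{r,r}$ the identity. For $q<r$, its singular values are $\rho_a^{r-q}$. Put $\boldsymbol\xi_q=\mathbf z_q-P_{q-1,q}\mathbf z_{q-1}$ and $M_q=\mathbb E\|\mathbf z_q\|_1^2$. By Lemma 1, the $\boldsymbol\xi_q$ are martingale differences, and
$$\mathbf z_r=P_{0,r}\mathbf z_0+\sum_{q=1}^rP_{q,r}\boldsymbol\xi_q,\qquad\mathbb E\langle\mathbf f,\boldsymbol\xi_q\rangle^2\le\frac{9\eta^2}tM_{q-1}\|\mathbf f\|^2.\tag{7}$$
The initial vector satisfies $\mathbb E\langle\mathbf f,\mathbf z_0\rangle^2=\|\mathbf f\|^2$, so $\mathbb E\|P_{0,r}\mathbf z_0\|^2=\Psi_r$. Write
$$\boldsymbol\omega_r=P_{r-1,r}\mathbf z_{r-1}-P_{0,r}\mathbf z_0=\sum_{q=1}^{r-1}P_{q,r}\boldsymbol\xi_q$$
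for the error accumulated before the $r$th sparsification.

**Lemma 4.** *If $s\le\sigma$ and $\eta\le10^{-5}s$, then $M_r\le400D_r$ for $0\le r\le t$, and $\mathbb E\|\boldsymbol\omega_r\|^2\le10800N\eta^2D_r$ for $1\le r\le t$.*

*Proof.* By Cauchy–Schwarz, $M_0\le N\le D_0$. Suppose the bound on $M_q$ holds for $q<r$. Apply (7) along the singular vectors of $P_{q,r}$, and use orthogonality of martingale differences and (6):
$$\mathbb E\|\boldsymbol\omega_r\|^2\le\frac{9\eta^2}t\sum_{q=1}^{r-1}M_{q-1}\Psi_{r-q}\le3600\eta^2D_0D_{r-1}\le10800N\eta^2D_r\le D_r.$$
Since $27\tau^2/\sigma^2\le1/2$, Lemma 1(c) now gives
$$M_r\le50\big(\Psi_r+\mathbb E\|\boldsymbol\omega_r\|^2\big)+\tfrac12M_{r-1}\le100D_r+300D_r.\qquad∎$$

We turn to Lemma 2, with $c_0\le10^{-5}$. Let $\lambda=1-\gamma$. By (3), $\rho_2\le\lambda$ and $2/3\le\lambda^2$, so
$$D_q\le1+2N\lambda^{2q}.$$
The choice of $t$ gives $\lambda^{t-2}\le\eta/N$. Thus $M_r=O(1)$ for $r\in\{t-1,t\}$.

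For the rest of (a), it suffices to take a unit vector $\mathbf f\perp\boldsymbol\phi_r$. Then $\|P_{q,r}^*\mathbf f\|\le\lambda^{r-q}$, and (7) gives
$$\begin{aligned}\mathbb E\langle\mathbf f,\mathbf z_r\rangle^2&\le\lambda^{2r}+\frac{3600\eta^2}t\sum_{q=1}^r\lambda^{2(r-q)}\big(1+2N\lambda^{2(q-1)}\big)\\&\le\lambda^{2r}+3600\eta^2\big(1+2N\lambda^{2r-2}\big)=O(\eta^2).\end{aligned}$$

For (b), note that $\theta_q-\theta_{q-1}=\langle\boldsymbol\phi_q,\boldsymbol\xi_q\rangle$. By (7),
$$\mathbb E(\theta_t-\theta_{t-1})^2=O(\eta^2),\qquad\mathbb E(\theta_t-\theta_0)^2\le3600\eta^2D_0=O(c_0^2).$$
For small $c_0$, we therefore have $|\theta_t-\theta_0|\le0.002$ with probability at least $0.999$.

Given the sampled columns, $\theta_0$ is a centred Gaussian with variance $V=N^{-1}\sum_lv_{j_l}^2$. We have $\mathbb EV=1$, and $|v_j|\le1/\sigma$ gives $\operatorname{Var}V\le1/(N\sigma^2)\le10^{-4}$. Hence $V\ge1/4$ with probability at least $0.999$. On that event, $|\theta_0|\le0.004$ has conditional probability at most $0.007$. A union bound completes the proof. ∎

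## C Proof of Lemma 3

**Finding $s$.** We use Theorem 2.2 of [6]. For a symmetric $d\times d$ matrix with entries in $[-1,1]$, it estimates all eigenvalues within $\epsilon d$, with probability $2/3$, from a random principal submatrix of expected side $O(\epsilon^{-2}\log^2(1/\epsilon))$.

Repeat each row of $X$ $m$ times and each column $n$ times to obtain $\tilde X$. The symmetric matrix $\left(\begin{smallmatrix}0&\tilde X\\\tilde X^T&0\end{smallmatrix}\right)$ has dimension $d=2nm$ and top eigenvalue $\sigma d/2$. Abort any sample larger than twenty times its expected side, and take medians. This estimates $\sigma$ within $\epsilon$, with failure probability $\delta'$, from $\tilde O(\epsilon^{-4})\log(1/\delta')$ queries.

Do this for $j=1,2,\dots$ with $\epsilon=2^{-j}$ and $\delta'=\delta/(4j^2)$. Stop when the estimate $\hat\sigma$ is at least $2\epsilon$, and set $s=\hat\sigma-\epsilon$. If all estimates are accurate, then $s\le\sigma\le s+2\epsilon\le3s$, and we stop by the time $\epsilon\le\sigma/3$. The cost is $\tilde O(\sigma^{-4})\log(1/\delta)$, which is within the claimed bound because $g\le\sigma$.

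**Estimating a spectral moment.** Let $t\ge t_0:=\lceil3\ln N\rceil$, so that $D_t\le\Psi_t+1\le2\Psi_t$. We estimate
$$\Sigma_t=\sum_a\sigma_a^{2t}=\sigma^{2t}\Psi_t.$$
Perform a run of length $t$ with $\eta=c_1s$, for a small constant $c_1$. Then repeat $\lceil\eta^{-4}\rceil$ times: draw a uniform index and multiply two independent probes of $A_t\mathbf x_{t-1}$ at it. Let $F$ be $\|\mathbf x_{t-1}\|_1^2$ times the mean of these products, with $F=0$ if $\mathbf x_{t-1}=\mathbf 0$.

Given the run, $F$ has mean $\|A_t\mathbf x_{t-1}\|^2$ and standard deviation at most $\eta^2\|\mathbf x_{t-1}\|_1^2$. With $U=\|P_{0,t}\mathbf z_0\|^2$, Lemma 4 gives
$$\mathbb E|\sigma^{-2t}F-U|\le2\sqrt{\Psi_t\,\mathbb E\|\boldsymbol\omega_t\|^2}+\mathbb E\|\boldsymbol\omega_t\|^2+\frac{\eta^2M_{t-1}}{\sigma^2}=O(c_1)\Psi_t.\tag{8}$$

We know that $\mathbb EU=\Psi_t$. Given the initial columns, $P_{0,t}\mathbf z_0$ is a centred Gaussian vector with total variance $V=N^{-1}\sum_l\|P_{0,t}(m\mathbf e_{j_l})\|^2$. The squared norms in this sum are independent, have mean $\Psi_t\ge1$, and are at most $\sigma^{-2}$. Therefore
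$$\mathbb EU^2\le3\,\mathbb EV^2\le3\Big(\Psi_t^2+\frac{\Psi_t}{N\sigma^2}\Big)\le6\Psi_t^2.$$
Average $F$ over a large constant number of runs. Apply Chebyshev's inequality to the average of $U$, and Markov's inequality with (8) to the remainder. For small $c_1$, the average is within $1\%$ of $\Sigma_t$ with probability at least $3/4$. A median of such averages gives an estimate $\hat\Sigma_t$ with failure probability $\delta'$, from $O(t^2s^{-4}\log^2(2/s)\log(1/\delta'))$ queries.

**Certifying the gap.** For $j=1,2,\dots$ and $t=2^{j-1}t_0$, compute $\hat\Sigma_t$ and $\hat\Sigma_{2t}$, each with $\delta'=\delta/(8j^2)$. Stop when $\hat\Sigma_{2t}\ge0.8\,\hat\Sigma_t^2$, and return $\gamma=1/(4t)$.

The failure probabilities of the whole procedure sum to less than $\delta$, so assume all estimates are accurate. Since $1\le\Psi_{2t}\le\Psi_t$,
$$\Psi_t^{-2}\le\Sigma_{2t}/\Sigma_t^2\le\Psi_t^{-1}.$$
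When we stop, the middle ratio is at least $3/4$. Hence $\rho_2^{2t}\le\Psi_t-1\le1/3$, and
$$g/\sigma=1-\rho_2\ge1-e^{-1/(2t)}\ge\gamma.$$
Also $\gamma\le1/6$, so (3) holds.

Conversely, we stop whenever $\Psi_t\le1.05$. Because $\Psi_t\le1+\sigma^{-2}(1-g/\sigma)^{2t-2}$, this happens for some $t=O((\sigma/g)\log(2/\sigma))$. The bounds on $s\gamma$ and on the cost follow. ∎

## D Proofs of Theorems 2 and 3

Each round uses fresh randomness. By a union bound, with probability at least $1-\delta$, the conclusion of Lemma 3 holds and every estimate in every round $r$ is within $\epsilon_r$ of its target. We work on this event.

For Theorem 2, let $u_{[l]}$ be the $l$th largest true score in $\mathcal I$. Then $|\hat u_{[l]}-u_{[l]}|\le\epsilon_r$. An accepted row has $u_i>u_{[k'+1]}$, and a rejected row has $u_i<u_{[k']}$. By induction, no decision is wrong.

Suppose that an active row $i$ is in the top $k$ and $\Delta_i>4\epsilon_r$. Since $u_{[k'+1]}\le u_{(k+1)}$,
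$$\hat u_i>u_{(k+1)}+3\epsilon_r\ge\hat u_{[k'+1]}+2\epsilon_r,$$
so $i$ is accepted. In the same way, any other row is rejected once $\Delta_i>4\epsilon_r$. Row $i$ is therefore estimated only in rounds with $\epsilon_r\ge\Delta_i/8$, and at most $\log_2(8/\Delta)$ rounds make queries.

Round $r$ uses $O(\log(nr/\delta))$ copies of Algorithm 2. Each copy costs $\tilde O(g^{-2}\min(\epsilon_r,\sigma)^{-2})$ for its filter and $O(\epsilon_r^{-2})$ per active row. Summing over rounds and adding the cost of Lemma 3 gives (4).

For Theorem 3, an accepted row has $u_i>\alpha$ and a rejected row has $u_i<\beta$. Row $i$ is decided once $2\epsilon_r<\Gamma_i$. Since $\Gamma_i\ge(\beta-\alpha)/2$, the same summation applies. ∎

## E Proof of Theorem 4

**A family of random matrices.** For $|\mu|\le1/2$, let $\nu_\mu$ be the law on $\{-1,0,1\}$ with
$$\nu_\mu(\pm1)=\tfrac12\big(\tfrac12+\mu^2\pm\mu\big),\qquad\nu_\mu(0)=\tfrac12-\mu^2.$$
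It has mean $\mu$ and variance $1/2$. Each probability is at least $1/8$ and is 1-Lipschitz in $\mu$. Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(\nu_\mu\|\nu_{\mu'})\le24(\mu-\mu')^2$.

For $\mathbf a,\mathbf b\in\mathbb R^n$, let $\mathbb P_{\mathbf a,\mathbf b}$ draw the entries independently, with $X_{i,j}\sim\nu_{a_i+(-1)^jb_i}$. As $m\to\infty$, in probability,
$$KK^*\to\tfrac1n\big(\mathbf a\mathbf a^T+\mathbf b\mathbf b^T+\tfrac12I\big),\qquad K\mathbf 1\to\mathbf a.$$

All our choices will have $\|\mathbf a\|>\|\mathbf b\|$ and $\|\mathbf a\|^2\ge0.99\sigma^2$. The $2\times2$ Gram matrix of $\mathbf a,\mathbf b$ has eigenvalues $\Lambda_1\ge\|\mathbf a\|^2$ and $\Lambda_2\le\|\mathbf b\|^2$. Its leading eigenvector is $(\cos\varphi,\sin\varphi)$, where $|\varphi|<\pi/4$ and
$$\tan2\varphi=\frac{2\langle\mathbf a,\mathbf b\rangle}{\|\mathbf a\|^2-\|\mathbf b\|^2}.\tag{9}$$
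In the limit, we therefore have the following.

- The top two singular values are $(\Lambda_l+\frac1{2n})^{1/2}$ for $l=1,2$.
- The score vector is a positive multiple of $\mathbf a\cos\varphi+\mathbf b\sin\varphi$.
- With this sign, $\langle\mathbf 1,\mathbf v\rangle=\cos\varphi\,\big(\Lambda_1/(\Lambda_1+\frac1{2n})\big)^{1/2}>1/2$, so $\mathbf 1$ orients the matrix.

**Change of measure.** Let $\mathcal S$ be the top-$k$ set of $\mathbf u$. Suppose that $(\mathbf a,\mathbf b)$ has limiting scores $\mathbf u$. Suppose also that, in the limit for $(\mathbf a',\mathbf b)$, some row outside $\mathcal S$ strictly beats some row in $\mathcal S$. Assume that both limiting gaps exceed $g$.

Stop the algorithm after $T$ queries, with no output if it has not finished. For large $m$, it returns $\mathcal S$ with probability at least $3/4-2\delta\ge1/2$ under $\mathbb P_{\mathbf a,\mathbf b}$, and at most $2\delta$ under $\mathbb P_{\mathbf a',\mathbf b}$. Let $T_i$ count the distinct entries that it reads in row $i$. The chain rule and data processing for relative entropy give
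$$24\sum_i(a_i-a_i')^2\,\mathbb E_{\mathbf a,\mathbf b}T_i\ge\tfrac12\log\frac1{8\delta}=\Omega\Big(\log\frac1\delta\Big).\tag{10}$$
We use only finitely many laws, so one threshold on $m$ serves for all of them.

From now on, $\mathbf a=\rho\mathbf u$ with $\rho^2=1-1/(2n\sigma^2)$. For any $\mathbf b\perp\mathbf a$ with $\|\mathbf b\|<\|\mathbf a\|$, the limiting scores are then exactly $\mathbf u$.

**The term $H$.** Take $\mathbf b=\mathbf 0$. For each $i$, form $\mathbf a'$ by moving $a_i$ by $2\rho\Delta_i$, downwards if $i\in\mathcal S$ and upwards otherwise. This invalidates $\mathcal S$. All means remain in $[-0.03,0.03]$, and $\|\mathbf a'\|^2\ge\|\mathbf a\|^2-10^{-4}/n\ge0.99\sigma^2$. The second singular value is $(2n)^{-1/2}<\sigma/10$, so both gaps exceed $g$. By (10), $\mathbb ET_i=\Omega(\Delta_i^{-2}\log(1/\delta))$. Summing over $i$ gives $T=\Omega(H\log(1/\delta))$.

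**The term $(g\Delta)^{-2}$.** Let $p$ and $q$ be the rows of ranks $k$ and $k+1$. We choose a second singular direction that separates these two rows, and then tilt the leading direction towards it by changing only the other rows.

Let $\mathbf y$ be a vertex of the polytope
$$\{\mathbf y\in[-1,1]^n:\ y_p=y_q=0,\ \langle\mathbf y,\mathbf u\rangle=0\}.$$
At least $n-3$ of its coordinates are $\pm1$. The hypotheses force $n\ge10^6$, so $\|\mathbf y\|^2\ge0.99$. Put
$$\mathbf d=\frac14\Big(\mathbf e_q-\mathbf e_p+\frac\Delta{n\sigma^2}\mathbf u\Big).$$
This vector is orthogonal to $\mathbf u$ and $\mathbf y$. It satisfies $\|\mathbf d\|^2\le1/(8n)$, $\max_i|d_i|\le0.26$ and $d_q-d_p\ge1/4$.

Set $\mathbf b=\kappa\mathbf y+\mathbf d$, with $\kappa>0$ chosen so that $\|\mathbf b\|^2+\frac1{2n}=(\sigma-2g)^2$. Since $g\le\sigma/4$ and $n\sigma^2\ge100$, we have $0.49\sigma\le\kappa\|\mathbf y\|\le\sigma$. Thus $\kappa\le1.1\sigma$ and $\langle\mathbf y,\mathbf b\rangle\ge0.4\sigma$. The pair $(\mathbf a,\mathbf b)$ has limiting scores $\mathbf u$ and limiting gap $2g$.

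Now let $\mathbf a'=\mathbf a+100g\Delta\,\mathbf y$. Since $\Delta\le0.02$, we have $100g\Delta\le2g$, and all means stay in $[-1/2,1/2]$. As $\|\mathbf a'\|\ge\|\mathbf a\|$, the limiting gap is still at least $2g$. Moreover,
$$\|\mathbf a'\|^2-\|\mathbf b\|^2\le4\sigma g+4g^2\le5\sigma g,\qquad\langle\mathbf a',\mathbf b\rangle\ge40\sigma g\Delta.$$
By (9), $\tan2\varphi\ge16\Delta$. This forces $\tan\varphi>4\Delta$, since otherwise $\tan2\varphi\le8\Delta/(1-16\Delta^2)<16\Delta$. Consequently,
$$(a_q'-a_p')\cos\varphi+(b_q-b_p)\sin\varphi\ge-\Delta\cos\varphi+\tfrac14\sin\varphi>0,$$
so row $q$ overtakes row $p$. Applying (10) gives
$$T\ge\sum_{i\ne p,q}\mathbb ET_i=\Omega\big((g\Delta)^{-2}\log(1/\delta)\big).$$
The larger of the two lower bounds is at least half their sum. ∎

## F Proof of Proposition 1

Let $X_{i,j}=1-a_ib_j$ for binary vectors $\mathbf a,\mathbf b$, with $a_1=1$ and $a_2=0$. This describes a repeat that is present in a fraction $p$ of the reads and selected by a fraction $q$ of the hashes. For $p,q$ near $1/2$, the collision rate $pq$ is below $1/3$.

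There are two types of row, and $KK^*\mathbf u=\sigma^2\mathbf u$ reads
$$\sigma^2u_1=(1-q)\big(pu_1+(1-p)u_2\big),\qquad\sigma^2u_2=p(1-q)u_1+(1-p)u_2.$$
The ratio $x=u_1/u_2\in(0,1)$ therefore solves
$$\frac p{1-p}=\frac{(1-q)^{-1}-x^{-1}}{1-x}.$$
At any solution, the right side has strictly positive partial derivatives in $x$ and $q$. So $x$ is a smooth function of $(p,q)$, and both of its partial derivatives are nonzero at $(1/2,1/2)$. Since $u_2\ge\sigma\ge2/3$, the algorithm determines $x$ within $O(\epsilon)$.

Draw the remaining $a_i$ and all the $b_j$ independently as Bernoulli variables. In the first experiment, all parameters are $1/2$. In the second, the parameter of the $a_i$ is $1/2+C'\epsilon$, for a large constant $C'$. For large $n$ and $m$, the empirical fractions concentrate, so the algorithm identifies the experiment with probability at least $0.7$ in each case.

Even if we reveal all of $\mathbf b$, and reveal $a_i$ whenever row $i$ is first touched, the two transcripts have relative entropy $O(n'\epsilon^2)$. Pinsker's inequality gives $n'=\Omega(\epsilon^{-2})$. Changing the parameter of the $b_j$ instead gives $m'=\Omega(\epsilon^{-2})$. ∎
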